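# A Short Proof of the Spline Convergence Rate for the Generalized Additive Coefficient Model

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Xue & Liang (2010) showed that polynomial spline maximum likelihood estimates the predictor function of a generalized additive coefficient model, and each of its components, at the univariate optimal rate. We give a short proof under their conditions: a concave log-likelihood, a bounded and non-degenerate design, bounded conditional variance, smooth components and a suitable number of quasi-uniform knots. As in their proof, the responses lie in the interval on which concavity is assumed. The argument bounds one random vector and one random matrix by Chebyshev's inequality. It uses no maximizer of the expected log-likelihood, no B-spline estimates, no exponential inequality and no empirical process theory. The only result quoted from spline theory is the classical approximation bound.

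*Key words:* Chebyshev's inequality, concave log-likelihood, generalized additive coefficient model, maximum likelihood estimation, rate of convergence, spline approximation

## 1. Introduction

A generalized linear model becomes much more flexible when its coefficients may depend on further covariates. If that dependence is additive, one obtains the generalized additive coefficient model (GACM) of Xue & Liang (2010), which extends the least squares model of Xue & Yang (2006). The main theorem of Xue & Liang (2010) states that, under regularity conditions (C1)–(C8) recalled in the Appendix, spline maximum likelihood recovers every component at the rate of a univariate problem. Their proof rests on eight lemmas, three of them imported from Xue & Yang (2006).

In this paper, we prove the same theorem from two elementary lemmas. We expand the log-likelihood at a spline approximant of the true function, in a basis that is orthonormal for Lebesgue measure. On a whole ball around the approximant, the negative Hessian dominates a single sample mean of matrices. Two variance calculations, one for this matrix and one for the gradient at the centre of the ball, then give existence, uniqueness and the rate together.

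Rates for spline likelihood estimators go back to Stone (1986, 1994) and Huang (1998b), whose method Xue & Liang (2010) follow. That method introduces the spline maximizing the expected log-likelihood, and localizes it and the estimator in two separate arguments. Huang (2001) made it into a general theory, and Huang & Su (2021) extended it, with the same two stages, to penalized splines. Wang *et al.* (2011) treated generalized additive partial linear models, and Ma *et al.* (2015) treated the GACM with many covariates, both by means of B-splines. General convex losses can also be handled by symmetrization and contraction inequalities (Bühlmann & van de Geer, 2011).

The tools we use are known, and our contribution is to show that so few of them suffice. The closest earlier argument is the first-stage analysis of Horowitz & Mammen (2004), for non-linear least squares in an additive model with a link. They too use a Lebesgue-orthonormal basis and expand at an approximant. However, they work on a compact parameter set, assume exponential moments, and first prove consistency by a covering argument. Bounding a sample Gram matrix through the second moment of its Frobenius norm is the device of Newey (1997); see also Huang (1998a). Our lemma A.2 is the standard convex localization principle. Versions of it appear in Hjort & Pollard (1993), Kuchibhotla (2018), Chardon *et al.* (2024, lemma 3) and Lerasle & Roche (2026).

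Section 2 describes the model. Section 3 defines the estimator, states the theorem and compares the proofs, and section 4 concludes. The Appendix contains the assumptions and the complete proof.

## 2. The model

Let $\rho$ be a measure on $\mathbb R$ that is not concentrated on a single point, and consider the probability distributions

$$\exp\{B(u)y-C(u)\}\,\rho(\mathrm dy),\qquad C(u)=\log\int e^{B(u)y}\rho(\mathrm dy),\qquad u\in\mathbb R .$$

The distribution with parameter $u$ has mean $A(u)=C'(u)/B'(u)$.

We observe $n$ independent copies of $(Y,\mathbf Z)$, where $\mathbf Z=(\mathbf X,\mathbf T)$, $\mathbf X\in\mathbb R^{d_2}$ and $\mathbf T\in\mathbb R^{d_1}$. The GACM specifies that

$$E(Y\mid \mathbf Z)=A(\eta(\mathbf Z)),\qquad \eta(\mathbf x,\mathbf t)=\sum_{l=1}^{d_1}\Big\{\alpha_{l0}+\sum_{s=1}^{d_2}\alpha_{ls}(x_s)\Big\}t_l,\qquad E\alpha_{ls}(X_s)=0. \tag{1}$$

Write $E_n$ for the sample average. The log-likelihood of a candidate function $m$ is

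$$l_n(m)=E_n\{B(m(\mathbf Z))Y-C(m(\mathbf Z))\}.$$

The conditional law of $Y$ need not belong to the family, so $l_n$ may be a pseudo-log-likelihood.

## 3. Polynomial spline estimation

Fix an integer $p\ge0$. For each $s$, take $N_n$ non-random interior knots in $[0,1]$. Let $\varphi_s$ be the space of functions that are polynomials of degree at most $p$ between knots and, if $p\ge1$, have $p-1$ continuous derivatives. Let $h$ be the greatest length of a knot interval, over all $s$.

The estimator $\hat\eta$ maximizes $l_n$ over

$$\mathcal M_n=\Big\{\sum_{l=1}^{d_1}\Big(c_l+\sum_{s=1}^{d_2}g_{ls}(x_s)\Big)t_l:\ c_l\in\mathbb R,\ g_{ls}\in\varphi_s\Big\}.$$

A member of $\mathcal M_n$ determines each $g_{ls}$ up to an additive constant. The component estimators are therefore uniquely defined by

$$\hat\eta(\mathbf x,\mathbf t)=\sum_{l=1}^{d_1}\Big\{\hat\alpha_{l0}+\sum_{s=1}^{d_2}\hat\alpha_{ls}(x_s)\Big\}t_l,\qquad \hat\alpha_{ls}\in\varphi_s,\qquad E_n\hat\alpha_{ls}(X_s)=0. \tag{2}$$

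These are the estimators of Xue & Liang (2010). The empirical centring affects the components but not the space $\mathcal M_n$, which is non-random.

Let $\|\cdot\|$ be the $L_2$-norm for the law of $\mathbf Z$, and put $\delta_n=h^{p+1}+(nh)^{-1/2}$.

**Theorem 1** (Xue & Liang, 2010)

*Suppose that* (C1)–(C8) *of the Appendix hold, including $P(Y\in S)=1$ in* (C2). *Then, with probability tending to one, $l_n$ has exactly one maximizer over $\mathcal M_n$. Moreover, for all $l$ and $s$,*

$$\|\hat\eta-\eta\|=O_p(\delta_n),\qquad |\hat\alpha_{l0}-\alpha_{l0}|=O_p(\delta_n),\qquad \|\hat\alpha_{ls}-\alpha_{ls}\|=O_p(\delta_n).$$

Under (C8), $\delta_n\asymp n^{-(p+1)/(2p+3)}$. The proof uses (C8) only through its consequence (3) below, so the theorem holds for any non-random knots satisfying (3).

### 3.1. Comparison with the original proof

Table 1 shows what becomes of each part of the original argument.

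Table 1. *Parts of the proof of Xue & Liang (2010) and their counterparts here*

| Original proof | Present proof |
|---|---|
| Population maximizer $\eta^*$, its existence and its error (their lemmas A.4, A.5 and step 1) | Not needed |
| Component norm inequality and identifiability (their lemmas A.1 and A.3, imported) | Orthonormality on the unit cube |
| Uniform comparison of empirical and theoretical inner products (their lemma A.2, imported), and Hessian bounds (their lemmas A.6 and A.8) | The variance of one matrix |
| Score bound (their lemma A.7) | The variance of one vector, and a bound on its mean |
| Two localization arguments | One, in lemma A.2 |

The shorter proof also settles two points left open in the original. First, their lemma A.6 takes $C''(u)-B''(u)y$ to be bounded away from zero uniformly in $y\in S$, for bounded $u$. This does not follow from (C2). For the exponential distribution with log link,

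$$B(u)=-e^{-u},\qquad C(u)=u,\qquad S=(0,\infty),$$

the expression equals $ye^{-u}$. We need only a lower bound in conditional mean, and we derive it from the assumptions. Second, their lemma A.1 concerns components centred in the population, whereas those in (2) are centred in the sample. Our step 4 accounts for the difference.

The condition $P(Y\in S)=1$ is automatic when the conditional law of $Y$ belongs to the family. Xue & Liang (2010) do not list it, but they use it in their lemma A.6, and it cannot be dropped. To see this, take the exponential distribution above with $d_1=d_2=1$. Let $X$ and $T$ be uniform on $[0,1]$ and $Y\sim N(1,1)$, all independent, so that $\eta=0$. For $m(x,t)=-at$,

$$l_n(m)=E_n(aT-Ye^{aT}).$$

This tends to infinity with $a$ whenever the observation with the largest $T$ has a negative response. Thus, for every $n$, the estimator fails to exist with probability at least $P(Y<0)>0$.

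## 4. Conclusions

Under (C1)–(C8), the convergence rate for the GACM follows from concavity and the variance of a sample mean. Splines enter only through their approximation error and a pointwise bound valid for all piecewise polynomials on the same knots. The simple treatment of the Hessian requires $nh^2\to\infty$, which (C8) guarantees for every degree $p\ge0$. We have not considered finer knot sequences, data-driven knots or the likelihood ratio test of Xue & Liang (2010).

## Appendix

### A.1. Notation and assumptions

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The symbol $\succeq$ denotes the positive semidefinite order. The letters $c$ and $K$ stand for positive constants that do not depend on $n$ and may change from line to line. Put

$$q(u,y)=C''(u)-B''(u)y .$$

The assumptions are numbered as in Xue & Liang (2010).

(C1) *$B$ has two continuous derivatives, and $B'>0$.*

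(C2) *There is an interval $S$ that carries $\rho$, with $P(Y\in S)=1$, such that $q(u,y)>0$ for all $u\in\mathbb R$ and $y\in S$.*

(C3) *$\mathbf X$ takes values in $[0,1]^{d_2}$ and $\mathbf T$ in $[0,1]^{d_1}$.*

(C4) *$\mathbf X$ has a density that lies between two positive constants on $[0,1]^{d_2}$.*

(C5) *The eigenvalues of $E(\mathbf T\mathbf T^{\mathrm T}\mid\mathbf X)$ lie between two positive constants.*

(C6) *Each $\alpha_{ls}$ has $p+1$ continuous derivatives on $[0,1]$.*

(C7) *$\operatorname{var}(Y\mid\mathbf Z)\le K$.*

(C8) *In each knot sequence, the ratio of the longest to the shortest interval is at most $K$, and $N_n\asymp n^{1/(2p+3)}$.*

A Laplace transform is smooth on any open interval where it is finite, here $B(\mathbb R)$. Hence $C$ has two continuous derivatives and $A$ has one. As the mean of a distribution on $S$, $A(u)$ lies in $S$, so $q(u,A(u))>0$ for all $u$. By (C3) and (C6), $|\eta|\le M$ for some constant $M$, and then (C7) gives $E(Y^2\mid\mathbf Z)\le K$. By (C8), all knot intervals have length of exact order $1/N_n$, so

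$$\text{every knot interval has length at least } ch,\qquad h\to0,\qquad nh^2\to\infty. \tag{3}$$

We quote the following approximation theorem (de Boor, 2001, chapter XII). If $\alpha$ has $p+1$ continuous derivatives on $[0,1]$, then some $\bar\alpha\in\varphi_s$ satisfies

$$\sup|\bar\alpha-\alpha|\le K_p\,h^{p+1}\sup|\alpha^{(p+1)}|, \tag{4}$$

where $K_p$ depends only on $p$.

Our probabilistic tool is Chebyshev's inequality, combined with

$$E|E_nV-EV|^2\le n^{-1}E|V|^2 . \tag{5}$$

This holds for any square-integrable vector- or matrix-valued function $V$ of $(Y,\mathbf Z)$, as one sees by adding the variances of the entries.

### A.2. Technical lemmas

Extend the constant function $1$ to an orthonormal basis of $\varphi_s$ in $L_2([0,1],\mathrm dx)$, and collect the other basis functions in a vector $\mathbf e_s$. For a vector $\boldsymbol\beta$ with scalar entries $\beta_{l0}$ and blocks $\boldsymbol\beta_{ls}$, define $\boldsymbol\Phi$ by

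$$\boldsymbol\beta^{\mathrm T}\boldsymbol\Phi(\mathbf x,\mathbf t)=\sum_{l=1}^{d_1}a_l(\mathbf x)t_l,\qquad a_l(\mathbf x)=\beta_{l0}+\sum_{s=1}^{d_2}\boldsymbol\beta_{ls}^{\mathrm T}\mathbf e_s(x_s).$$

The entries of $\boldsymbol\Phi$ span $\mathcal M_n$.

**Lemma A.1**

*Under* (C3)–(C5) *and* (3),

(a) *$|\mathbf e_s|^2\le K/h$ on $[0,1]$ and $|\boldsymbol\Phi|^2\le K/h$ on $[0,1]^{d_2}\times[0,1]^{d_1}$;*

(b) *$c|\boldsymbol\beta|\le\|\boldsymbol\beta^{\mathrm T}\boldsymbol\Phi\|\le K|\boldsymbol\beta|$ and $\|\mathbf b^{\mathrm T}\mathbf e_s\|\le K|\mathbf b|$ for all $\boldsymbol\beta$ and $\mathbf b$.*

*Proof.* (a) All norms on the polynomials of degree at most $p$ are equivalent. Rescaling to a knot interval and using (3), we obtain

$$g(x)^2\le Kh^{-1}\int_0^1g^2,\qquad g\in\varphi_s,\quad x\in[0,1].$$

Fix $x$ and take $g(\cdot)=\mathbf e_s(x)^{\mathrm T}\mathbf e_s(\cdot)$, for which $g(x)=\int_0^1g^2=|\mathbf e_s(x)|^2$. This gives the first bound. The second follows from $|\boldsymbol\Phi|^2=|\mathbf t|^2\{1+\sum_s|\mathbf e_s(x_s)|^2\}$.

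(b) Each $\mathbf e_s$ integrates to zero. Hence $1$ and the entries of $\mathbf e_1(x_1),\dots,\mathbf e_{d_2}(x_{d_2})$ are orthonormal for Lebesgue measure on the cube. With $\mathbf a=(a_1,\dots,a_{d_1})^{\mathrm T}$, (C5) and (C4) give

$$\|\boldsymbol\beta^{\mathrm T}\boldsymbol\Phi\|^2=E\{\mathbf a(\mathbf X)^{\mathrm T}E(\mathbf T\mathbf T^{\mathrm T}\mid\mathbf X)\mathbf a(\mathbf X)\}\asymp\int|\mathbf a(\mathbf x)|^2\,\mathrm d\mathbf x=|\boldsymbol\beta|^2 .$$

The last bound holds because $X_s$ has a bounded density. ∎

**Lemma A.2**

*Let $F$ be a concave, twice continuously differentiable function on a Euclidean space, and let $\lambda,r>0$. Suppose that $-\nabla^2F(\boldsymbol\beta)\succeq\lambda I$ for $|\boldsymbol\beta|\le r$, and that $|\nabla F(0)|<\lambda r$. Then $F$ has exactly one maximizer $\hat{\boldsymbol\beta}$, and $|\hat{\boldsymbol\beta}|\le|\nabla F(0)|/\lambda$.*

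*Proof.* Put $r_0=|\nabla F(0)|/\lambda<r$. For a unit vector $\mathbf v$ and $\tau>r_0$, integrating the second derivative along the ray gives

$$\frac{\mathrm d}{\mathrm d\tau}F(\tau\mathbf v)\le|\nabla F(0)|-\lambda\min(\tau,r)<0 .$$

So $F$ is strictly smaller at any point outside the ball $|\boldsymbol\beta|\le r_0$ than at its radial projection onto that ball. On the ball, $F$ is continuous and strictly concave, and thus has exactly one maximizer. ∎

### A.3. Proof of theorem 1

Choose $\bar\alpha_{ls}\in\varphi_s$ approximating $\alpha_{ls}$ as in (4). Let $\bar\eta\in\mathcal M_n$ be obtained from $\eta$ by replacing each $\alpha_{ls}$ with $\bar\alpha_{ls}$, so that $|\bar\eta-\eta|\le Kh^{p+1}$ on the range of $\mathbf Z$. Maximizing $l_n$ over $\mathcal M_n$ amounts to maximizing

$$F(\boldsymbol\beta)=l_n(\bar\eta+\boldsymbol\beta^{\mathrm T}\boldsymbol\Phi).$$

With $\xi=B'(\bar\eta)\{Y-A(\bar\eta)\}$, differentiation gives

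$$\nabla F(0)=E_n(\xi\boldsymbol\Phi),\qquad -\nabla^2F(\boldsymbol\beta)=E_n\{q(\bar\eta+\boldsymbol\beta^{\mathrm T}\boldsymbol\Phi,Y)\,\boldsymbol\Phi\boldsymbol\Phi^{\mathrm T}\}. \tag{6}$$

By (C2), $F$ is almost surely concave. Steps 1 and 2 verify the other hypotheses of lemma A.2.

*Step 1 (the gradient):* We have $E(\xi^2\mid\mathbf Z)\le K$ and

$$|E(\xi\mid\mathbf Z)|=B'(\bar\eta)\,|A(\eta)-A(\bar\eta)|\le Kh^{p+1}.$$

By lemma A.1(b), every unit vector $\mathbf v$ satisfies

$$\mathbf v^{\mathrm T}E(\xi\boldsymbol\Phi)\le Kh^{p+1}\|\mathbf v^{\mathrm T}\boldsymbol\Phi\|\le Kh^{p+1},$$

so $|E(\xi\boldsymbol\Phi)|\le Kh^{p+1}$. By lemma A.1(a), $E|\xi\boldsymbol\Phi|^2\le K/h$. Hence (5) yields

$$|\nabla F(0)|=O_p(\delta_n). \tag{7}$$

*Step 2 (the Hessian):* Let $\kappa=\min_{|u|\le M}q(u,A(u))>0$, and fix $\omega>0$ such that $\omega E(1+|Y|\mid\mathbf Z)\le\kappa/2$. Define

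$$W=q(\eta,Y)-\omega(1+|Y|),\qquad \mathbf H=E_n(W\boldsymbol\Phi\boldsymbol\Phi^{\mathrm T}).$$

Since $q$ is affine in $y$, we have $E(W\mid\mathbf Z)\ge\kappa/2$ and $E(W^2\mid\mathbf Z)\le K$. By lemma A.1(b), $E\mathbf H\succeq2\lambda I$ for some constant $\lambda>0$. By (5), lemma A.1(a) and (3),

$$E|\mathbf H-E\mathbf H|^2\le n^{-1}E(W^2|\boldsymbol\Phi|^4)\le K/(nh^2)\to0 .$$

The Frobenius norm dominates the operator norm, so $\mathbf H\succeq\lambda I$ with probability tending to one.

By uniform continuity on compact sets, there is a constant $\varepsilon>0$ such that $B''$ and $C''$ each change by at most $\omega$ when a point of $[-M,M]$ moves by at most $\varepsilon$. Therefore

$$q(u,Y)\ge W\qquad\text{whenever }|u-\eta(\mathbf Z)|\le\varepsilon .$$

By lemma A.1(a), we can fix $c_0>0$ such that $r=c_0\sqrt h$ satisfies $r|\boldsymbol\Phi|\le\varepsilon/2$. For large $n$, also $|\bar\eta-\eta|\le\varepsilon/2$. Then (6) shows that, with probability tending to one,

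$$-\nabla^2F(\boldsymbol\beta)\succeq\mathbf H\succeq\lambda I\qquad\text{for all }|\boldsymbol\beta|\le r. \tag{8}$$

*Step 3 (the predictor function):* By (3),

$$\delta_n/\sqrt h=h^{p+1/2}+(nh^2)^{-1/2}\to0,$$

so (7) gives $|\nabla F(0)|<\lambda r$ with probability tending to one. By (8) and lemma A.2, $F$ has a unique maximizer $\hat{\boldsymbol\beta}$ with probability tending to one, and $|\hat{\boldsymbol\beta}|=O_p(\delta_n)$. Since $\hat\eta=\bar\eta+\hat{\boldsymbol\beta}^{\mathrm T}\boldsymbol\Phi$, lemma A.1(b) gives

$$\|\hat\eta-\eta\|\le Kh^{p+1}+K|\hat{\boldsymbol\beta}|=O_p(\delta_n).$$

*Step 4 (the components):* Put $g_{ls}=\bar\alpha_{ls}+\hat{\boldsymbol\beta}_{ls}^{\mathrm T}\mathbf e_s$. By (4) and lemma A.1(b), $\|g_{ls}-\alpha_{ls}\|=O_p(\delta_n)$. The centring in (2) gives

$$\hat\alpha_{ls}=g_{ls}-E_ng_{ls},\qquad \hat\alpha_{l0}=\alpha_{l0}+\hat\beta_{l0}+\sum_{s=1}^{d_2}E_ng_{ls}.$$

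It remains to show that $E_ng_{ls}=O_p(\delta_n)$. We have

$$|E_ng_{ls}|\le|E_n\alpha_{ls}|+Kh^{p+1}+|\hat{\boldsymbol\beta}|\,|E_n\mathbf e_s| .$$

The first term is $O_p(n^{-1/2})$, by (1) and (5). Lemma A.1(b) gives $|E\mathbf e_s|=\sup_{|\mathbf v|=1}E(\mathbf v^{\mathrm T}\mathbf e_s)\le K$. Lemma A.1(a) and (5) give $|E_n\mathbf e_s-E\mathbf e_s|=O_p\{(nh)^{-1/2}\}$. Thus $|E_n\mathbf e_s|=O_p(1)$, and all three terms are $O_p(\delta_n)$. ∎
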